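# Subspace Clustering Using the Angular Affinity: The Sharp Range of the Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace clustering with log-determinant approximation (SCLA) converts a low-rank representation into cosines and raises them to a power $\phi$ before spectral clustering. The exponent is chosen by hand, as a compromise between separating the clusters and keeping each one cohesive. We ask which exponents are safe for every pair of intersecting subspaces, and answer this for noiseless Gaussian data in the large-sample limit. Suppose each subspace has at least $m$ dimensions outside the intersection, with $m$ large. If $2\le\phi\le(2e-o(1))m^2$, the second eigenfunction of the affinity places one cluster entirely above the other, whatever the angles, the dimension of the intersection and the cluster proportions. Both ends of this range are sharp, including the constant $2e$. For clusters of equal dimension and size, every $\phi\ge2$ works for every $m\ge1$.

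**Categories and Subject Descriptors:** I.5 [Pattern Recognition]: Clustering

**Keywords:** Subspace clustering, angular affinity, spectral clustering, phase transition

## 1. INTRODUCTION

Data such as motion trajectories and face images are often modeled by a union of subspaces. The guarantees for low-rank representations assume that these subspaces are independent, which makes the representation block diagonal. Independence fails as soon as two classes share a direction, as two objects with a common rotation do. Success then depends on how the representation is turned into a graph.

In SCLA, Peng, Kang, Li and Cheng [13] use the $\phi$-th power of a cosine. They observe that increasing $\phi$ improves separation but weakens cohesion, and they take $\phi=4$ or $6$. Is this trade-off real, and where are its limits? We determine the exponents that work for two subspaces with no knowledge of their position or of the cluster sizes.

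Our contributions are the following. We prove that the safe exponents run from $2$ to $(2e+o(1))m^2$, where $m$ is a lower bound on the number of dimensions that each subspace does not share with the other (Theorem 4.1). On either side of this range, we exhibit configurations whose second eigenfunction has mean zero on both clusters (Theorems 5.1 and 5.2). Both failures need imbalance: for clusters of equal dimension and size, the sign of the second eigenvector is consistent for every $\phi\ge2$, even for two planes in $\mathbb R^3$ at an arbitrarily small angle (Theorem 4.2).

Section 2 reviews earlier work. Section 3 derives and analyzes the limiting operator. Section 4 proves the guarantees, Section 5 proves their sharpness, and Section 6 concludes.

## 2. RELATED WORK

Guarantees for intersecting subspaces usually restrict the root mean square cosine of the principal angles, written aff. It must be logarithmically small in the sample size in [6, 14], and at most $1/2$ in [17]. The closest result is that of Li and Gu [11]. They treat thresholded inner products for two equally sampled $d$-dimensional subspaces with $1-\mathrm{aff}^2\gtrsim(\log n/d)^{1/4}$. These are finite-sample results. Ours are asymptotic in $n$, but allow aff arbitrarily close to $1$.

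Other methods resolve intersections by fitting polynomials [15], or by adding tangent or path information to a local graph [1, 3, 5]. Here the graph is the unmodified pairwise affinity, which we now recall.

### 2.1 Log-determinant Approximation (SCLA)

For data $A=[a_1,\dots,a_n]$, SCLA solves
$$\min_{X,S,B}\ \log\det(I+X^TX)+\alpha\|S\|_l+\beta\|A-B-S\|_F^2+\gamma\|B-BX\|_F^2,\tag{1}$$
where $\|\cdot\|_l$ is the $\ell_1$ or $\ell_{2,1}$ norm. Let $U\Sigma V^T$ be the skinny SVD of $X$, and let $\hat u_i$ be the normalized rows of $M=U\Sigma^{1/2}$. A zero row may be replaced by any unit vector. Normalized spectral clustering is applied to
$$W_{ij}=|\langle\hat u_i,\hat u_j\rangle|^\phi,\qquad\phi\ge1.\tag{2}$$

### 2.2 Powers of the Shape Interaction Matrix

The projector onto the row space of $A$ is block diagonal for independent subspaces [4, 12], but not in general for dependent ones [18]. Powered cosines go back to Lauer and Schnörr [10] and to the post-processing in [12]. Ji, Salzmann and Li [7] report that one exponent between 3 and 5 serves across data sets. We know of no earlier theorem locating the admissible exponents.

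Our proofs borrow monotone likelihood ratios [8], the monotonicity of second eigenfunctions of monotone Markov chains [9], and the passage from graphs to integral operators [16].

## 3. FORMULATION AND ANALYSIS

### 3.1 The Large-Sample Affinity

A *configuration* consists of subspaces $\mathcal S_1,\mathcal S_2$ and positive weights with $w_1+w_2=1$. We assume
$$k=\dim(\mathcal S_1\cap\mathcal S_2)\ge1,\qquad m_j=\dim\mathcal S_j-k\ge1.$$
The points are independent, and each is standard Gaussian on $\mathcal S_j$ with probability $w_j$.

A linear isomorphism from $\mathcal S_1+\mathcal S_2$ to $\mathbb R^k\oplus\mathbb R^{m_1}\oplus\mathbb R^{m_2}$ sends the two clusters to
$$(g_0,\,g_1/\sqrt{w_1},\,0)\quad\text{and}\quad(g_0,\,0,\,g_2/\sqrt{w_2}),$$
with standard Gaussian $g_i$. The images $x_i$ of the points have identity covariance, and the angles no longer appear. Let $\mu$ be the law of $u_i=x_i/|x_i|$, and put
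$$D(u)=\int|\langle u,v\rangle|^\phi d\mu(v),\qquad Tf(u)=\frac1{D(u)}\int|\langle u,v\rangle|^\phi f(v)\,d\mu(v).\tag{3}$$
The operator $T$ is compact and self-adjoint on $L^2(D\mu)$, with simple top eigenvalue $1$. Let $\lambda_2$ be the next largest.

**DEFINITION 3.1.** The exponent $\phi$ *separates* a configuration if $\lambda_2$ is simple and, for some $c$, its eigenfunction exceeds $c$ almost everywhere on one cluster and is below $c$ almost everywhere on the other. It is *blind* to the configuration if every eigenfunction of $\lambda_2$ has mean zero on each cluster.

**PROPOSITION 3.1.** *Fix a configuration, $\alpha,\beta,\gamma>0$ and $\phi\ge1$ with $\lambda_2>0$. Build $W$ from any global minimizer of (1). Almost surely as $n\to\infty$, the second eigenvector of the random walk on $W$, scaled to mean square one, is within $o(1)$ in mean square of $(f(u_i))_i$ for an eigenfunction $f$ of $\lambda_2$. In particular, if $\phi$ separates, some threshold on this vector mislabels only $o(n)$ points.*

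PROOF. Let $P$ project onto the row space of $A$, and let $d$ be its rank. The choice $(P,0,A)$ has value $d\log2$. So at a minimizer $\|A-B\|_F$, $\|X\|$ and $\|A(I-X)\|_F$ are bounded. The nonzero singular values of $A$ have order $\sqrt n$, whence $\|PX-P\|_F\to0$. Thus $d$ singular values of $X$ tend to $1$, and the last three terms of (1) tend to $0$.

If $S\ne0$, optimality under rescaling of $S$ gives $\|A-B-S\|_F\ge\alpha/2\beta$. Hence eventually $S=0$. The stationarity equations
$$B\big(\beta I+\gamma(I-X)(I-X)^T\big)=\beta A,\qquad X(I+X^TX)^{-1}=\gamma B^TB(I-X)$$
then show that $X$ has rank $d$. Therefore $\|X\|_F^2\to d$ and $\|X-P\|_F\to0$.

After a rotation, $M$ is consequently within $o(1)$ in Frobenius norm of the matrix with rows $x_i/\sqrt n$. It follows that $\frac1n\sum|\hat u_i-u_i|\to0$, and that the empirical degree function converges uniformly to $D>0$.

So the symmetrically normalized $W$ differs by $o(1)$ in norm from the matrix with entries $|\langle u_i,u_j\rangle|^\phi/\big(n\sqrt{D(u_i)D(u_j)}\big)$. Approximate this continuous kernel uniformly by kernels of finite rank and apply the law of large numbers. This gives convergence of the nonzero eigenvalues and their eigenspaces. □

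### 3.2 Decomposition into Harmonics

Fix one cluster, write $(w,\ell)$ for $(w_j,m_j)$, and put $N=k+\ell+\phi$. A tilde marks the other cluster.

A point is $u=(\omega_0,\rho\omega_1)/\sqrt{1+\rho^2}$. Here $\omega_0,\omega_1$ are uniform unit vectors in $\mathbb R^k,\mathbb R^\ell$, independent of each other and of $\rho^2=\chi^2_\ell/(w\chi^2_k)$. Define $Z=\mathbb E(1+\rho^2)^{-\phi/2}$, the weight $p=wZ/(wZ+\tilde w\tilde Z)$, and the probability measure
$$d\nu\ \propto\ \rho^\ell(1+w\rho^2)^{-(k+\ell)/2}(1+\rho^2)^{-\phi/2}\,d\rho/\rho.\tag{4}$$

Let $\xi,\eta$ be the first coordinates of $\omega_0,\omega_1$. Let $P_a$ be the Gegenbauer polynomials of the relevant dimension, with $P_a(1)=1$. Put
$$\psi_{ab}(x)=\frac{\mathbb E[|\xi+x\eta|^\phi P_a(\xi)P_b(\eta)]}{\mathbb E|\xi|^\phi},\qquad K_{ab}g(\rho)=\int\psi_{ab}(\rho t)g(t)\,d\nu(t).$$
We abbreviate $\psi=\psi_{00}$, $K=K_{00}$, $Y=K1$, $R=\nu(Y)$ and $\Delta=\tilde p+pY$.

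By the Funk–Hecke formula, $T$ splits into sectors indexed by the harmonic degrees $(a,b)$ in $(\omega_0,\omega_1)$. It vanishes when $a+b$ is odd. In dimension one only degrees 0 and 1 occur, and statements about missing sectors are to be ignored. On *radial* functions, the sector $(0,0)$,
$$Tf=\big(pKf+\tilde p\,\tilde\nu(f)\big)/\Delta,\tag{5}$$
with reversible measure $d\mathrm{vol}=p\Delta\,d\nu$ on each cluster.

A sector with $b\ge1$ lives on one cluster, where $T=pK_{ab}/\Delta$. A sector $(a,0)$ has the form (5), with kernel $\psi_{a0}(\rho t)$ within clusters and $\psi_{a0}(0)$ across them.

Let $\lambda$ be the second largest radial eigenvalue and $\lambda_{ab}$ the norm of a sector. Let $\lambda_D$ be the norm of $g\mapsto p(Kg-\nu(g))/\Delta$ on one cluster, whose kernel is $\psi-1\ge0$.

We use two standard facts. *Association:* two nondecreasing functions of a real random variable have nonnegative covariance, which is positive if neither is almost surely constant. *Schur's test:* a self-adjoint operator with nonnegative kernel has norm at most $t$ if it maps a positive function $g$ below $tg$.

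**PROPOSITION 3.2.** *Let $\phi\ge2$ and $\psi_+=\psi-\psi_{02}$.*

*(a) $\psi$ is strictly increasing, $\log\psi(e^t)$ is convex, and $\psi_{02}/\psi$ is nondecreasing.*

*(b) The norm of every nonradial sector is at most one of $\lambda_{20},\lambda_{11},\lambda_{02}$. If $k,\ell\ge2$, then $\psi_{11}^2\le9\psi_{20}\psi_{02}$.*

*(c) We have*
$$\psi_{20}\le\frac{\phi}{\phi+k}\psi,\qquad\psi_{02}\le\frac{\phi}{\phi+\ell}(\psi-1),\qquad\psi_{11}^2\le\frac{\phi+1}{\phi+\max(k,\ell)}\psi^2.$$

*(d) $\ell\psi_{02}=x\psi_+'$, even for $\phi\ge1$. Also $(\ell-1)\psi_{11}/x+\psi_{11}'=\phi\psi-x\psi'$.*

*(e) If $\phi\ge3$, then $\psi_{02}/x^\phi$ and $(\psi_+-1)/x^\phi$ are nonincreasing, and for an absolute constant $c_1$,*
$$\ell\psi_{02}\le c_1(1+\sqrt{\phi N}\,x)(\psi_+-1).$$

PROOF. Put $\Phi(t)=\mathbb E|\xi+t|^\phi/\mathbb E|\xi|^\phi$. This function is even and strictly convex, and $\psi(x)=\mathbb E\Phi(x\eta)$.

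(a) With $x=e^{2s}$, we have $|1+x|^\phi+|1-x|^\phi=(4x)^{\phi/2}G(s)$, where $G=\cosh^\phi+|\sinh|^\phi$. Let $H=\cosh^{\phi-2}\sinh^2+|\sinh|^{\phi-2}\cosh^2$, so that $H\le G$. Then
$$G''=\phi(\phi-1)H+\phi G\ge\phi^2H,$$
while $G'^2\le\phi^2GH$ by Cauchy–Schwarz. So $G$ is log-convex, and so are the mixtures $\Phi(e^t)$ and $\psi(e^t)$. Hence the law of $|\eta|$ tilted by $\Phi(x\eta)$ increases with $x$ in likelihood ratio. The ratio $\psi_{02}/\psi$ is the mean of $P_2(\eta)$ under this law.

(b) With subscripts indicating dimension, Rodrigues' formula gives
$$\mathbb E_k[G(\xi)P_a(\xi)]=k^{-1}\,\mathbb E_{k+2}[G'(\xi)P_{a-1}(\xi)],\qquad a\ge1.\tag{6}$$
Apply this twice and use $|P_a|\le1$. We obtain $|\psi_{ab}|\le\psi_{02}$ for $b\ge2$, $|\psi_{a1}|\le\psi_{11}$ for $a\ge1$, and $|\psi_{a0}|\le\psi_{20}$ for $a\ge2$.

The same computation writes $\psi_{20},\psi_{11},\psi_{02}$ as integrals of
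$$\frac{(1-\xi^2)^2}{k^2-1},\qquad\frac{x(1-\xi^2)(1-\eta^2)}{(k-1)(\ell-1)},\qquad\frac{x^2(1-\eta^2)^2}{\ell^2-1}$$
against a common positive measure. Cauchy–Schwarz gives the last claim.

(c) Suppose an even weight $G\ge0$ has $G(t)/t^\phi$ nonincreasing for $t>0$. After tilting by $G$, the mean of $\xi^2$ is at most $(\phi+1)/(\phi+k)$, its value for $G=|t|^\phi$. The mean of $P_2(\xi)$ is then at most $\phi/(\phi+k)$. The same holds for $\eta$, with $\ell$ in place of $k$.

Apply this to the weights $\mathbb E_\eta|\xi+x\eta|^\phi$, $\Phi(x\eta)$ and $\Phi(x\eta)-1$. The last one qualifies because $|y+1|^\phi+|y-1|^\phi-2|y|^\phi$ is nondecreasing in $|y|$.

(d) The function $1-P_2$ is the density of $\eta$ in dimension $\ell+2$ relative to dimension $\ell$. So $\psi_+=\mathbb E_{\ell+2}\Phi(x\eta)$, and (6) gives the first identity.

Next, $\psi_{11}=\mathbb E[\eta\Phi_1(x\eta)]$ with $\Phi_1(t)=\mathbb E[\xi|\xi+t|^\phi]/\mathbb E|\xi|^\phi$. The divergence theorem gives $x^{1-\ell}(x^{\ell-1}\psi_{11})'=\mathbb E\Phi_1'(x\eta)$, and $\Phi_1'=\phi\Phi-t\Phi'$.

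(e) The monotonicity follows from $\psi_{02}\propto x^2\,\mathbb E_{k,\ell+4}|\xi+x\eta|^{\phi-2}$ and the proof of (c). Hölder's inequality gives $\Phi''\le s^2\Phi$ with $s=\phi/\|\xi\|_\phi$. As $\chi_k\xi$ is standard Gaussian, $s^2=O(\phi(k+\phi))$. Multiplying by $\Phi'$ and integrating yields $\Phi'^2\le s^2(\Phi^2-1)$.

Also $\Phi''$ is even and convex, so $\Phi-1\ge\Phi''(0)t^2/2$, where $\Phi''(0)=\phi(k+\phi-2)$. Hence
$$\frac{t\Phi'}{\Phi-1}\le st+\frac{2s}{\sqrt{\Phi''(0)}}=O(1+\sqrt{\phi N}\,t).$$
Put $t=x|\eta|$, average in dimension $\ell+2$, and use (d). □

### 3.3 Estimating the Degrees

Write $\partial=\rho\,d/d\rho$, and define
$$V=\frac{(k+\ell)w\rho^2}{1+w\rho^2}+\frac{\phi\rho^2}{1+\rho^2},\qquad E=\partial\log Y,\qquad\bar\tau=w+\frac{(1-w)\phi}N.$$
Note that $2V/(1+\rho^2)\le\partial V\le2V$. For $g$ and $\partial g$ of size $O(1+\rho^\phi)$, integration by parts in (4) gives
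$$\nu(\partial g)=\nu\big((V-\ell)g\big).\tag{7}$$
Let $Z_0(\ell)$ be the value of $Z$ at $w=1$. It decreases in $\ell$, and $Z\le Z_0(\ell)$.

**PROPOSITION 3.3.** *For $\phi\ge1$,*
$$\nu(V)=\ell,\qquad\nu(V^2)\le\ell(\ell+2),\qquad KV=(\ell+E)Y,\qquad K_{02}V=EY,\tag{8}$$
$$\frac{\phi V}{\bar\tau^2N+V}\le E\le\hat E(V):=\frac{\phi V}{w^2N+(1-w^2)V},\tag{9}$$
$$\Big(1+\frac V{\bar\tau^2N}\Big)^{\phi/2}\le Y\le\Big(1+\frac V{w^2(N-V)}\Big)^{\phi/2}.\tag{10}$$
*For $\phi\ge2$ and $\ell\ge3$, with $\phi>2$ in the third bound of (11),*
$$ZR\ge1,\qquad wZ(R-1)\ge\frac{\phi(\ell-2)}{\phi\ell+2k},\qquad Z\le\frac{2wk}{e(\phi-2)(\ell-2)},\tag{11}$$
$$Z_0(\ell)\le\frac{2k}{2k+\phi\ell},\qquad Z_0(\ell)\le\Big(1+\frac\phi{k+\ell}\Big)^{-\lfloor\ell/2\rfloor}.\tag{12}$$

PROOF. For (8), apply (7) to $1$, $V$, $\psi(\rho\,\cdot)$ and $\psi_+(\rho\,\cdot)$, using Proposition 3.2(d).

Let $\tau=w+(1-w)\,\mathrm{Beta}(\phi/2,(k+\ell)/2)$, which has mean $\bar\tau$. By Feynman's parametrization, the product of the two bracketed factors in (4) is $\mathbb E(1+\tau\rho^2)^{-N/2}$. Thus $\nu$ is a mixture of the laws $\sigma_\tau$ under which $\rho^2=\chi^2_\ell/(\tau\chi^2_{k+\phi})$. The mixing measure $\pi$ is the law of $\tau$ tilted by $\tau^{-\ell/2}$.

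Since $\chi_k\xi+\rho\chi_\ell\eta/\sqrt\tau$ is Gaussian, $\int\psi(\rho t)\,d\sigma_\tau(t)=(1+\rho^2/\tau)^{\phi/2}$. Therefore
$$Y=\int(1+\rho^2/\tau)^{\phi/2}d\pi,\qquad E=\int E_\tau\,d\pi_\rho,\qquad E_\tau=\frac{\phi\rho^2}{\tau+\rho^2},\tag{13}$$
where $\pi_\rho$ is $\pi$ tilted by $(1+\rho^2/\tau)^{\phi/2}$.

Both tilts decrease in $\tau$, so $\pi$ and $\pi_\rho$ have mean at most $\bar\tau$. Now (9) and (10) follow from $\tau\ge w$, Jensen's inequality, and
$$\frac{Nw\rho^2}{1+w\rho^2}\le V\le\frac{N\bar\tau\rho^2}{1+\bar\tau\rho^2}.\tag{14}$$

By (13), $Y(1+\rho^2)^{-\phi/2}$ is nondecreasing. Its mean $ZR$ can only drop when $\rho^2$ is replaced by $\Xi=\chi^2_\ell/\chi^2_k$. By the symmetry of the kernel,
$$ZR\ge Z_0\,\sigma_1(Y)=Z_0\,\nu\big((1+\rho^2)^{\phi/2}\big)=Z_0/Z\ge1.$$
In particular $Z(R-1)\ge Z_0(1/Z-1)$.

Put $G=(1+\Xi)^{\phi/2}-1\ge\phi\Xi/2$. Convexity gives $Z\le\mathbb E(1+G/w)^{-1}$, so $1/Z-1\ge1/(w\,\mathbb EG^{-1})$ by Jensen's inequality. Moreover,
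$$\mathbb EG^{-1}=\mathbb E\big[(1+\Xi)^{-\phi/2}(1+G^{-1})\big]\le Z_0\Big(1+\frac{2(k+\phi)}{\phi(\ell-2)}\Big).$$
This proves the second bound in (11). The third follows from $e^{-t}\le1/(et)$ and
$$Z=\mathbb E\exp\big(-\chi^2_\phi\,\Xi/2w\big).\tag{15}$$

Finally, $Z_0$ is the moment of order $\phi/2$ of $\mathrm{Beta}(k/2,\ell/2)$. This law has the same mean as $\mathrm{Beta}(k/\ell,1)$ and a unimodal density relative to it, so it is smaller in convex order. This gives the first bound in (12). The second follows from $1/Z_0(2i)=\prod_{j=0}^{i-1}(1+\phi/(k+2j))$. □

### 3.4 The Radial Eigenfunction

Place the clusters on a line, at $s=-\rho$ for cluster 1 and $s=\rho$ for cluster 2. Put
$$Q=p(R-1),\qquad r=\frac{\tilde p}{1+Q}.$$
Thus $r$ is the stationary probability of leaving the cluster in one step.

**PROPOSITION 3.4.** *Let $\phi\ge2$. Then $\lambda$ is positive and simple among radial functions, and its eigenfunction $f$ can be taken strictly increasing in $s$. This holds for any positive density of $\rho$. Moreover,*
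$$1-\lambda\le r+\tilde r,\qquad\lambda\ge(1-\tilde r)\lambda_D,\qquad\lambda_D\ge\frac Q{1+Q}.\tag{16}$$

PROOF. The kernel in (5) is $\psi(\max(st,0))$. By Proposition 3.2(a), for $s_1<s_2$ the ratio of the transition densities from $s_2$ and $s_1$ is nondecreasing and nonconstant. So $T$ maps bounded nonconstant nondecreasing functions to strictly increasing ones.

Let $\Lambda>0$ be the norm of $T$ on radial functions of mean zero, and let $g$ be an eigenfunction with eigenvalue $\pm\Lambda$. By (3), $g$ is the restriction of a $C^1$ function on the sphere. Put $G(s)=\int_{-\infty}^s|dg|$.

Both $G\pm g$ are nondecreasing. Hence so are $TG\pm\Lambda g$, and therefore $TG-\Lambda G$. The covariance of this last function with $G$ is nonpositive by the definition of $\Lambda$, so it is constant. Thus $\Lambda=\lambda$.

If $Tg=\lambda g$, then $G\pm g$ are eigenfunctions up to constants, so each is constant or strictly increasing. One of them is constant on an interval where $g'\ne0$. So every such $g$ is strictly monotone. No two of them are orthogonal, which proves simplicity.

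The first and third bounds in (16) are the Rayleigh quotients of a centered cluster indicator and of the constant function. For the second, we may assume $1-\lambda\ge\tilde r=p/(1+\tilde Q)$.

Choose the sign of $f$ so that it increases with $\rho$ on our cluster. Put $g=|f-f(0)|$ and $\delta=p\nu(g)-\tilde p\tilde\nu(g)$. At $s=0$, equation (5) reads $(\lambda-1)f(0)=\delta$. On the two clusters it then reads
$$\lambda\Delta g=p(Kg-\nu(g))-\delta p(Y-1),\qquad\lambda\tilde\Delta g=\tilde p(\tilde Kg-\tilde\nu(g))+\delta\tilde p(\tilde Y-1).$$
Integrate the second equation against $\tilde\nu$ and use association:
$$\delta\tilde Q\le\big(\lambda-(1-\lambda)\tilde Q\big)\tilde\nu(g)\le\tilde p\,\tilde\nu(g)=p\nu(g)-\delta.$$
So $\delta\le\tilde r\nu(g)$. Association also gives $Kg-\nu(g)\ge(Y-1)\nu(g)$. The first equation now yields $\lambda\Delta g\ge(1-\tilde r)p(Kg-\nu(g))$, and Schur's test applies. □

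It follows that $\phi$ separates whenever $\lambda$ exceeds $\lambda_{20}$ and the values of $\lambda_{11},\lambda_{02}$ on both clusters.

Conversely, let $\phi\ge1$ and suppose some nonradial eigenvalue exceeds $\lambda$. Then the eigenspace of $\lambda_2$ is orthogonal to all radial functions, so $\phi$ is blind.

### 3.5 The Main Competing Eigenvalue

**PROPOSITION 3.5.** *For $\phi\ge2$, the number $\theta=\lambda_{02}$ satisfies*
$$w^2N\theta+(1-w^2)\,\ell\,\frac\theta{1-\theta}\le\phi.\tag{17}$$

PROOF. Let $T_{02}=pK_{02}/\Delta$, and note that $p/\Delta\le1/Y$. By (8), $T_{02}V\le E$.

Both $V(t)$ and $(\psi_{02}/\psi)(\rho t)$ increase in $t$. Association under $\psi(\rho t)d\nu(t)/Y$ and (8) give $T_{02}1\le E/(\ell+E)$.

Let $\zeta$ be the probability measure with $\zeta T_{02}=\theta\zeta$ given by the Perron eigenfunction, and let $v=\zeta(V)$. As $\hat E$ is concave, integrating the two bounds against $\zeta$ gives
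$$\theta\le\hat E(v)/v,\qquad\ell\theta/(1-\theta)\le\hat E(v).$$
Add these with weights $w^2N$ and $1-w^2$. □

## 4. SUBSPACE CLUSTERING WITH THE ANGULAR AFFINITY

### 4.1 Arbitrary Configurations

**THEOREM 4.1.** *For every $\epsilon>0$ there is $m_0$ with the following property. If $m\ge m_0$ and $2\le\phi\le(2e-\epsilon)m^2$, then $\phi$ separates every configuration with $m_1,m_2\ge m$.*

PROOF. Write $t^\sharp=t/(1-t)$. By (16), $\lambda^\sharp\ge\min(Q,\tilde Q)$. Then (11) and (12) give
$$\lambda^\sharp\ge\frac{\phi(m-2)}{(\phi m+2k)Z_0(m)}\ge\frac{\phi(m-2)}{2k}.\tag{18}$$

*Sector $(2,0)$.* Proposition 3.2(c) gives $\lambda_{20}^\sharp\le\phi/k<\lambda^\sharp$.

*Sector $(1,1)$.* If $k\le18\phi$, the same proposition and (18) give, for large $m$,
$$1-\lambda_{11}\ge\frac k{4(\phi+k)}\ge\frac k{76\phi}>1-\lambda.$$
If $k>18\phi$, parts (b) and (c) and Cauchy–Schwarz give $\lambda_{11}^2\le(9\phi/k)\lambda_{02}$, while $9\phi/k<\lambda$ by (18). So it remains to prove $\lambda_{02}<\lambda$.

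*Sector $(0,2)$.* Suppose that $\theta=\lambda_{02}\ge\lambda$ on one cluster, along a sequence of configurations with $m\to\infty$. We pass to subsequences freely. Note that $\theta^\sharp\le\phi/\ell\le6m$.

**Case 1: $w\ge w_0>0$.** If $\phi\le w_0^2N/2$, then (17) gives $\theta^\sharp\le2\phi/(w_0^2k)$, contradicting (18). Otherwise $k+m=O(\phi)$. Then $\lambda^\sharp$ is exponentially large in $m$ by (12) and (18), contradicting $\theta^\sharp\le6m$.

**Case 2: $w\to0$.** Put $C=\phi/(w^2N)$. Since $\tilde Z\tilde R\ge1$,
$$\tilde r\le\frac{wZ}{\tilde w\tilde Z\tilde R}\le(1+o(1))wZ\to0.$$
On the other hand, $(1-\tilde r)\lambda_D\le\theta\le\phi\lambda_D/(\phi+\ell)$, so $\tilde r\ge\ell/(\phi+\ell)$. Hence $\phi/\ell\to\infty$, and with (11),
$$\frac1{8m}\le wZ\le\frac{2+o(1)}{eC\ell}.\tag{19}$$
Thus $C$ is bounded and $\bar\tau=(1+o(1))w$. By (10), (8) and Jensen's inequality, $R\ge e^{C\ell/3}$. As $p\ge wZ$,
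$$Q\ge wZ\,(e^{C\ell/3}-1).\tag{20}$$

**Case 2a: $C$ stays away from zero.** Then $r\le1/Q$ is exponentially small. By (16) and (19), $1-\theta\le(2+o(1))/(eC\ell)$. Dividing (17) by $\phi$ gives
$$1+o(1)\ \ge\ \frac1C+\frac{eC\ell^2}{2\phi}\ \ge\ \sqrt{\frac{2e\ell^2}\phi}.$$
This contradicts $\phi\le(2e-\epsilon)m^2$.

**Case 2b: $C\to0$.** By (17) and (16), $C\ge\theta\ge(1-o(1))Q/(1+Q)$. So (20) gives $wZ\le(3+o(1))/\ell$, and therefore $\theta\ge(1-4/\ell)\lambda_D$.

Let $H>0$ be the Perron eigenfunction of the sector, and write $\langle G\rangle=\iint G(\rho t)H(\rho)H(t)\,d\nu\,d\nu$. Using $H$ as a test function for $\lambda_D$ gives $\langle\psi_{02}\rangle\ge(1-4/\ell)\langle\psi-1\rangle$. Equivalently,
$$\langle\psi_{02}\rangle\ge(\ell/4-1)\langle\psi_+-1\rangle.$$
Let $\mathbb E^*$ refer to the probability measure proportional to $(\psi_+(\rho t)-1)H(\rho)H(t)\,d\nu\,d\nu$. Proposition 3.2(e) and $\mathbb E^*\rho t\le\mathbb E^*\rho^2$ imply
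$$\ell(\ell/4-1)\le c_1\big(1+\sqrt{\phi N}\,\mathbb E^*\rho^2\big).\tag{21}$$

Since $H\propto K_{02}H/\Delta$ and $\Delta$ increases, $H/\rho^\phi$ is nonincreasing. So is $(\psi_+-1)/x^\phi$. The marginal law of $\rho$ is therefore dominated in likelihood ratio by $\rho^{\ell+2\phi}(1+w\rho^2)^{-(k+\ell)/2}d\rho/\rho$. Using $\ell=o(\phi)$ and $\phi=o(N)$, we obtain
$$\mathbb E^*\rho^2\le\frac{\ell+2\phi}{w(k-2\phi-2)}\le\frac{3\phi}{wN}.$$
The right side of (21) is thus at most $c_1(1+3\sqrt C\phi)=o(m^2)$, a contradiction. □

### 4.2 Balanced Configurations

**THEOREM 4.2.** *If $m_1=m_2\ge1$ and $w_1=w_2$, then every $\phi\ge2$ separates, with threshold $c=0$.*

PROOF. By symmetry and simplicity, $f$ is odd in $s$. So $c=0$ and $\lambda=\lambda_D>\lambda_{02}$. Put $d=k+1$ and $\Lambda=2\phi/(2\phi+d)$. Then $\lambda_{20}\le\phi/(\phi+k)\le\Lambda$.

By (7), Proposition 3.2(d) and (13),
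$$\frac{K_{11}(V/\rho)}Y=\rho(\phi-E)\le\frac{\phi\rho}{1+\rho^2}\le\frac{\phi}{\phi+(k+\ell)/2}\cdot\frac V\rho.$$
Schur's test gives $\lambda_{11}\le\Lambda$. It remains to show that $\lambda_D>\Lambda$.

Let $\tau=1/(2-\Lambda)\ge\bar\tau$ and $\sigma=\sigma_\tau$. By (14), $d\nu/d\sigma$ is nondecreasing. For increasing $g\ge0$, the operator defining $\lambda_D$ averages the increasing function $g(\psi-1)/(\psi+1)$ against $(\psi+1)d\nu$. Replacing $\nu$ by $\sigma$ lowers this average. Taking for $g$ the increasing eigenfunction for $\sigma$, we see that the replacement can only lower $\lambda_D$.

For $\sigma$, put $q=\tau\rho^2/(1+\tau\rho^2)$ and $a=\tau^{-2}-1$. Then $q\sim\mathrm{Beta}(\ell/2,(k+\phi)/2)$, and (7) and (8) hold with
$$V=Nq,\qquad Y=\Big(\frac{1+aq}{1-q}\Big)^{\phi/2}.$$
They show that the Rayleigh quotient of $q$ is
$$\frac{\sigma\big((Y-1)(q^2-2q(1-q)/N)\big)}{\sigma\big((Y+1)q^2\big)}.$$
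As $N\ge d+\phi$, it suffices to prove $\sigma(q\Gamma)>0$, where
$$\Gamma=(Y-1)L(q)-2\Lambda(d+\phi)q,\qquad L(q)=(d+2-d\Lambda/2)q-2.$$

The function $\Gamma$ does not depend on $\ell$. Since $Y$ is convex in $q$, $\Gamma/(Y-1)$ increases, so $\Gamma$ changes sign once, from negative to positive. Raising $\ell$ tilts $\sigma$ by a power of $q$, so we may take $\ell=1$. We must then prove, for $q\sim\mathrm{Beta}(3/2,k/2)$, that
$$\mathbb E\big[(1+aq)^{\phi/2}L\big]>\mathbb E\big[(1-q)^{\phi/2}(L+2\Lambda(d+\phi)q)\big].\tag{22}$$

By (12) with $\ell=3$, the right side is at most
$$I_2=\frac{2k}{2k+3\phi}\Big(1+\frac{3\Lambda(d+\phi)}{d+\phi+2}\Big).$$
The ratio $(1+aq)^{\phi/2}/(1+a\phi q/2)$ is nondecreasing and at least one. So the left side is at least
$$I_1=\mathbb E\big[(1+a\phi q/2)L\big]=1-\frac{3\Lambda d}{2(d+2)}+\frac{3\Lambda d(3-\Lambda)(6d+4-5d\Lambda)}{8(d+2)(d+4)},$$
provided $I_1\ge0$. Expanding gives
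$$I_1-I_2=\frac{3\Lambda G}{8(d+2)(d+4)(2\phi+d)^2(2k+3\phi)(d+\phi+2)},$$
where
$$\begin{aligned}G={}&(8d^2+96d+256)\phi^4+(18d^3-40d^2+768d+1024)\phi^3\\&+(40d^4-268d^3+768d^2+1920d)\phi^2\\&+(46d^5-168d^4+232d^3+1120d^2)\phi\\&+d^3(16d^3-28d^2-16d+208).\end{aligned}$$
In each of the three middle coefficients, the first three terms are a power of $d$ times a quadratic of negative discriminant. For $d\ge2$, the last bracket is at least $4d^2-16d+208>0$. Hence $I_1>I_2>0$, and (22) holds. □

## 5. PARAMETER SENSITIVITY

We now show that the range in Theorem 4.1 cannot be enlarged.

### 5.1 Small Exponents

**THEOREM 5.1.** *Fix $1\le\phi<2$, $k\ge1$, $m_1\ge2$ and $m_2\ge1$. Then $\phi$ is blind to the configuration whenever $w_2$ is small enough.*

PROOF. First consider cluster 1 alone, with operators $K/Y$ and $K_{02}/Y$ and reversible law $J=Y\nu/R$. Put $q=V/N$ and $a=1-\bar\tau^2$, which has exact order $w_2$. In (13), $\pi_\rho$ lives on an interval of length $O(a)$ and has mean $\bar\tau+O(a^2)$. Taylor expansion gives, uniformly in $\rho$,
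$$E=\phi q\big(1+a(1-q)\big)+O(a^2).$$

At $w_2=0$ the cluster is uniform on its sphere, and $q\sim\mathrm{Beta}(m_1/2,k/2)$ under $J$. The eigenvalue in degree $2i$ is then $\prod_{j=0}^{i-1}(\phi-2j)/(N+2j)$. So the second radial eigenvalue $\phi/N$ is simple and isolated, with eigenfunction $V-J(V)$.

The operator is perturbed by $O(a)$. Hence the Rayleigh quotient of $V-J(V)$ gives the perturbed eigenvalue up to $O(a^2)$. By (8), this quotient and that of $V$ in sector $(0,2)$ are
$$\frac{\mathrm{Cov}_J(V,E)}{\mathrm{Var}_J(V)}=\frac\phi N\Big(1+\frac{a(k-m_1)}{k+m_1+4}\Big)+O(a^2),$$
$$\frac{J(VE)}{J(V^2)}=\frac\phi N\Big(1+\frac{ak}{k+m_1+4}\Big)+O(a^2).$$
The second exceeds the first by a quantity of order $w_2$.

Now restore cluster 2. As $Z_2\to0$, we have $p_2=o(w_2)$. The block of $T$ on cluster 1 changes by $O(p_2)$, and the radial off-diagonal block has norm at most $\sqrt{p_2}$.

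On cluster 2 we have $D\ge c((1+\rho^2)^{-\phi/2}+w_2)$, with $c>0$ independent of $w_2$. Its block therefore has norm at most
$$\frac1c\,\mathbb E\,\frac{w_2}{(1+\Xi/w_2)^{-\phi/2}+w_2},$$
which tends to zero by dominated convergence because $\phi<2$.

Bound the off-diagonal part of the quadratic form by $(2N/\phi)p_2\|f_1\|^2+(\phi/2N)\|f_2\|^2$, where $f_j$ is the restriction to cluster $j$. This shows that $\lambda$ exceeds its one-cluster value by at most $O(p_2)=o(w_2)$. So an eigenvalue of sector $(0,2)$ exceeds $\lambda$. □

### 5.2 Large Exponents

**THEOREM 5.2.** *For every $\epsilon>0$ and all sufficiently large $m$, every $\phi\ge(2e+\epsilon)m^2$ is blind to the configuration*
$$m_1=m_2=m,\qquad w_2=1/m,\qquad k=\lceil\phi m^2/2\rceil.$$

PROOF. All estimates are for $m\to\infty$, uniformly in $\phi$. By (15), $Z_1\to1$ and $Z_2\to1/e$, so $p_2=(1+o(1))/(em)$. On each cluster put $J=Y\nu/R$. Applying (7) to $Y$ and $YV$ gives
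$$J(E)=J(V)-m,\qquad J(VE)\ge J(V^2)-(m+2)J(V).\tag{23}$$

On cluster 1, (9) and (10) give $E\le3V/m^2$, and $Y=1+o(1)$ where $V\le m^{3/2}$. Hence $J(V)\le2m$, and Markov's inequality under $J$ gives $R=1+o(1)$.

On cluster 2 they give
$$E=(1+o(1))\frac{2V}{1+2V/\phi},\qquad\log Y=(1+o(1))V\ \text{ where }V\le2m.\tag{24}$$
By Jensen's inequality, (10) and (23), $R\ge e^{m/2}$ and $J(V)\le(1+o(1))\phi/2$ on this cluster.

*Step 1: the nonradial eigenvalue.* On cluster 2 let $v=J(V^2)/J(V)$. Since $J(E)\le J(V)$, the lower bound in (9) and Jensen's inequality give $v\ge\phi-\bar\tau^2N=(1-o(1))\phi/2$. With the test function $V$, (8) and (23) yield
$$1-\lambda_{02}\le\frac{m+2}v\Big(1+\frac1{p_2R}\Big)\le(2+o(1))\frac m\phi.\tag{25}$$

*Step 2: a criterion for the radial eigenvalue.* Fix $0<\delta\le10^{-3}$, depending only on $\epsilon$, such that for large $m$
$$\kappa:=2(1+\delta)m/\phi\le(1-\delta)p_2.$$
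By (25), it suffices to prove $1-\lambda\ge\kappa$.

Put $L=m^{1/4}\phi$. Let $h=-L-V$ on cluster 1 and $h=V$ on cluster 2, so that $h$ increases in $s$. Its stationary mean satisfies $-2L\le\bar h\le(1+o(1))\phi/2$. Define
$$z=Th-h+\kappa(h-\bar h),\qquad I(t)=\int_{s<t}z\,d\mathrm{vol}.$$
Then $I(\infty)=0$. For the increasing eigenfunction $f$,
$$(\lambda-1+\kappa)\int fh\,d\mathrm{vol}=\int fz\,d\mathrm{vol}=-\int I\,df,$$
and $\int fh\,d\mathrm{vol}>0$ by association. So it suffices to prove $I\ge0$.

*Step 3: cluster 1.* Here (5) and (8) give
$$\Delta z=p_2(L+m+V)+p_1Y(V-m-E)-\kappa\Delta(L+V+\bar h).$$
Where $V\le m^{3/2}$, this is at least $(\delta-o(1))p_2L$, because $p_2L\ge m^{5/4}$. Elsewhere the middle term is at least $YV/2$. It dominates the last term, since $\Delta\le Y$ and $\kappa L=O(m^{5/4})$. So $z\ge0$, and $I(t)\ge0$ for $t\le0$.

*Step 4: cluster 2.* Here
$$\Delta z=p_2Yb-p_1\big(L+m+(1-\kappa)V+\kappa\bar h\big),\qquad b=m-\kappa\bar h+E-(1-\kappa)V.$$
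The bracket is at least $(1-o(1))L$. Integrating the formula of Step 3 gives
$$I(0)=p_1p_2(L+2m)-\kappa\int_{s<0}(L+V+\bar h)\,d\mathrm{vol}.$$
Hence, for $t>0$,
$$I(t)\ge p_2^2\int_0^tYb\,d\nu+(1-o(1))p_2L\,\nu(t,\infty)-(1+o(1))\kappa L.\tag{26}$$

We next determine the sign of $b$. By (24), $b\ge V/20-2\delta m$ where $V\le0.45\phi$, and $b<0$ where $V\ge2\phi$. In between, $\rho^2=O(1/m)$, so $\partial V\ge(0.9-o(1))\phi$. By (13),
$$\partial E=\pi_\rho(\partial E_\tau)+\mathrm{Var}_{\pi_\rho}(E_\tau),\qquad\partial E_\tau\le\frac\phi2,\qquad\Big|\frac{dE_\tau}{d\tau}\Big|\le\frac{\phi m}4.$$
The density of $\pi_\rho$ on $(1/m,1)$ is proportional to
$$\tau^{-(m+\phi)/2}(\tau+\rho^2)^{\phi/2}(\tau-1/m)^{\phi/2-1}(1-\tau)^{(k+m)/2-1}.$$
Its negative logarithm has second derivative at least $k/2-(m+2)m^2/2=(1-o(1))k/2$.

The Brascamp–Lieb inequality [2] states that $\mathrm{Var}(g)\le\mathbb E[g'^2/U'']$ under a density $e^{-U}$ with $U''>0$. It gives $\mathrm{Var}_{\pi_\rho}(E_\tau)\le(1+o(1))\phi/4$. So $\partial E\le(0.75+o(1))\phi$, and $b$ decreases in the intermediate range.

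Thus on $\{V>40\delta m\}$, the function $b$ changes sign exactly once, from positive to negative, at some $t^*$. For $t\ge t^*$ we have $z\le0$ on $(t,\infty)$, so $I(t)\ge0$.

Finally, let $t<t^*$. Where $V\le m/2$, the density of $\log\rho$ under $\nu$ has logarithmic derivative $m-V\ge m/2$. Together with $\partial\log V\le2$, this gives $\nu(V\le40\delta m)\le(80\delta)^{m/4}$. So the negative part of the integral in (26) is at most
$$2\delta m\,e^{41\delta m}(80\delta)^{m/4}=o(1).$$

If $\nu(t,\infty)\ge1-\delta/2$, then (26) is at least $(\delta/2-o(1))p_2L>0$.

Otherwise, since $V$ has mean $m$ and variance at most $2m$, the set $\{\rho<t,\ m/2\le V\le2m\}$ has $\nu$-mass at least $\delta/3$. On this set $Yb\ge e^{m/3}$. The first term of (26) is then exponentially large, while $\kappa L=O(m^{5/4})$. Hence $I(t)\ge0$ in all cases. □

## 6. CONCLUSION

We have located the trade-off in the angular affinity of SCLA. For two subspaces with at least $m$ unshared dimensions each, the exponents that always separate run from exactly $2$ to $(2e+o(1))m^2$. For large $m$ this range contains the values $4$ and $6$ used in practice. For balanced clusters there is no upper limit and no condition on $m$.

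The results concern global minimizers of (1), noiseless Gaussian data and the limit $n\to\infty$. For unbalanced clusters they show that a correct threshold on the second eigenvector exists, and they do not show that $k$-means finds it. The exact range for small $m$, finite-sample rates and more than two subspaces remain open.
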